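\documentclass[draftcls,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}\newcommand{\va}{\mathbf a}\newcommand{\ve}{\mathbf e}
\newcommand{\vr}{\mathbf r}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vpsi}{\boldsymbol\psi}\newcommand{\vrho}{\boldsymbol\rho}
\newcommand{\cT}{\mathcal T}\newcommand{\cF}{\mathcal F}\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}\newcommand{\cC}{\mathcal C}
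\newcommand{\He}{\mathrm H}\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Recovery of Signals with Arbitrary Support\\ beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dictionary with coherence $\mu$, worst-case recovery guarantees end at about $1/\mu$ non-zero entries, even for signals with rapidly decaying magnitudes. The known guarantees near $1/\mu^2$ require a random support, a well-conditioned support, or entries of comparable size. We remove all three requirements. For every dictionary, every support, and every magnitude profile, independent random phases allow a polynomial-time algorithm to enclose the support of an $s$-sparse signal in a list of $s$ times polylogarithmically many atoms, for $s$ up to $1/\mu^2$ divided by a polylogarithmic factor. A small random relative perturbation of the entries of an arbitrary sparse signal suffices as well. The guarantee is stable under noise, its sparsity range is optimal up to logarithmic factors, and it yields exact recovery in full-spark dictionaries.
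\end{abstract}

\section{Introduction}

We study the recovery of a vector $\vx\in\mathbb C^N$ with at most $s$ non-zero entries from $\vy=\bA\vx+\ve$. The dictionary $\bA\in\mathbb C^{M\times N}$ has unit-norm columns (atoms) $\va_j$, and all we assume about it is a bound on its coherence $\mu=\max_{i\ne j}|\va_i^\He\va_j|$. Since $\mu$ is at least of order $M^{-1/2}$ for $N\ge2M$, the classical condition $s<(1+1/\mu)/2$ \cite{greed} covers only about $\sqrt M$ entries. This limitation is called the square-root bottleneck.

\subsection{Contributions and Outline}

Studer \cite{studer} showed that every non-zero kernel vector $\vz$ of $\bA$ has density $\delta(\vz)=\|\vz\|_1/\|\vz\|_\infty\ge1+1/\mu$, and analyzed orthogonal matching pursuit (OMP) through the density of the part of the signal that has not yet been found. That analysis ends after $1/\mu$ iterations, because the selected atoms may then be nearly dependent. Projecting them out can destroy the incoherence of the other atoms, and the remaining entries can cancel each other in the residual.

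The usual remedy is to draw the support at random, which makes it well conditioned. Kuppinger, Durisi, and B\"olcskei asked where randomness is needed to break the bottleneck, and showed that a part of the support may be deterministic \cite{where}. We show that the entire support may be deterministic. Randomness is needed only in the values, in the following weak form.

\begin{defi}[$b$-Smooth Signal]\label{def:smooth}
Let $b\ge1$. Fix a set $\cX\subseteq\{1,\dots,N\}$ and, for every $j\in\cX$, a scale $m_j>0$ and a curve $\cC_j$, which is either the circle $\{|\xi|=m_j\}$ or the interval $[-m_j,m_j]$. A random vector $\vx$ supported on $\cX$ is $b$-smooth if, conditionally on all other entries, each $x_j$ with $j\in\cX$ lies on $\cC_j$ and has probability density at most $b/m_j$ with respect to arc length.
\end{defi}

Arbitrary magnitudes with independent uniform phases give $b=1$. If the entries of any real signal are multiplied by independent factors, uniform on $[1-\varphi,1+\varphi]$ with $\varphi\le1$, the result is $(1/\varphi)$-smooth.

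Our main result, Theorem~\ref{thm:main}, locates the support of such signals in polynomial time for $s$ up to $1/(b\mu^2)$, apart from logarithmic factors. Section~\ref{sec:prop} shows that projecting out a set of atoms harms only few of the others. Section~\ref{sec:kernel} restores a density-type kernel result after such a projection. Section~\ref{sec:rec} gives the algorithm and its guarantees, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\subsection{Notation}

We write $\bA_\cV$ and $\vx_\cV$ for the restrictions to an index set $\cV$, and $(\cdot)^\He$ for the adjoint. The orthogonal projector onto the span of the columns of $\bA_\cV$ is $\bP_\cV$, and $\bP_\cV^\perp=\bI-\bP_\cV$. For a subspace $U$, the projector is $\bP_U$. The letters $c$, $C$, and $C_0$ denote positive absolute constants, and $N\ge2$. Running times count arithmetic operations, evaluations of elementary functions, and coin tosses.

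\section{Properties of Incoherent Dictionaries}\label{sec:prop}

A set of $n\gg1/\mu$ atoms can be arbitrarily ill conditioned. As long as $n\ll1/\mu^2$, however, it is ill conditioned in only few directions, and only few atoms are close to these directions. The next two lemmas make this precise; see Appendix~\ref{app:basic} for the proofs.

\begin{lem}[Atoms near a Subspace]\label{lem:sub}
Let $U$ be a subspace of dimension at most $d$, and let $t>0$ satisfy $\mu\sqrt d\le t/2$. Then at most $2d/t$ atoms satisfy $\|\bP_U\va_l\|_2^2\ge t$.
\end{lem}

\begin{lem}[Atoms near a Span]\label{lem:span}
Let $|\cV|\le n$. Then $\bA_\cV^\He\bA_\cV$ has at most $4\mu^2n^2$ eigenvalues below $1/2$. If $\mu^2n\le1/16$, then at most $32\mu^2n^2$ indices $l\notin\cV$ satisfy $\|\bP_\cV\va_l\|_2^2\ge1/2$.
\end{lem}

A greedy method can therefore afford to include all atoms that are close to its current span. It cannot do so indefinitely, since these atoms bring further atoms close to the span. We need a way of discarding them again.

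\section{Kernel Result after Projection}\label{sec:kernel}

Let $\cT$ and $\cF$ be disjoint index sets. The matrix $\bP_\cT^\perp\bA_\cF$ may have kernel vectors of very low density. We correct this by rescaling its columns. For positive weights $w_l$, $l\in\cF$, put
\begin{equation}\label{eq:BK}
\bW=\operatorname{diag}(w_l),\qquad \bB=\bP_\cT^\perp\bA_\cF\bW,\qquad \bK=(\bI+\bB^\He\bB)^{-1}.
\end{equation}

\begin{defi}[Balancing Weights]\label{def:weights}
Let $0<\eps<1$ and $w_0=6/\eps<w_{\max}$. Call $l\in\cF$ \emph{balanced} if $K_{ll}\le\eps^2$. Start with all weights equal to $w_0$. As long as there is an unbalanced index $l$ with $w_l<w_{\max}$, double the weight of the smallest such index.
\end{defi}

This takes at most $|\cF|\lceil\log_2w_{\max}\rceil$ doublings. At the end, every index is balanced or has weight at least $w_{\max}$. The following lemma is also proved in Appendix~\ref{app:basic}.

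\begin{lem}[Reweighted Kernel Result]\label{lem:weights}
The balancing weights have the following properties.
\begin{enumerate}
\item If $l$ is balanced, then the $l$th column of $\bK$ has $\ell_2$-norm at most $\eps$. In particular, $\bB\vv=\mathbf0$ implies $|v_l|\le\eps\|\vv\|_2$.
\item At most $16\mu^2|\cT\cup\cF|^2/\eps^2+|\cF|/4$ indices have $w_l>w_0$.
\end{enumerate}
\end{lem}

Thus, a kernel vector of $\bB$ whose largest entry has a balanced index satisfies $\delta(\vv)\ge\|\vv\|_2^2/\|\vv\|_\infty^2\ge1/\eps^2$, regardless of the conditioning of $\bA_\cT$.

\section{Recovery of Signals with Arbitrary Support}\label{sec:rec}

\subsection{Randomized Pursuit with Pruning}\label{sec:alg}

Besides $\bA$ and $\vy$, the algorithm receives $s$, $b$, a failure probability $\nu\in(0,1)$, an upper bound $R$ on the scales $m_j$, and a target accuracy $\eta\in(0,R]$. Let
\[
\ell=\log_2\!\big(N\log_2(4R/\eta)/\nu\big).
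\]
The dynamic range $R/\eta$ enters $\ell$ only through a double logarithm. With a sufficiently large constant $C_0$, set
\begin{equation}\label{eq:par}
L=\lceil C_0\ell\rceil,\quad Q=2^L,\quad \eps=\frac1{130L^{5/2}},\quad Y=\frac{210\,bsL^{3/2}}{\nu},\quad n=\frac{2200\,Y}{\eps^2},\quad \theta_i=\frac{Q^i\eta}{\sqrt Y}.
\end{equation}
Let $I\ge1$ be the least integer with $\theta_I\ge R$, and let $w_{\max}=Q^I$. If $n\ge N$, the algorithm returns all indices.

Otherwise, it maintains a \emph{permanent} set $\cT$ and a disjoint \emph{temporary} set $\cF$, both initially empty. At all times, $\cV=\cT\cup\cF$ is their current union and $\vr=\bP_\cV^\perp\vy$ is the current residual. There are two subroutines.

\emph{Growth stage with threshold $\theta$.}
\begin{itemize}
\item[G1.] Sweep through the indices $l\notin\cV$ in increasing order. Accept $l$ with probability
\[
f\big(|\va_l^\He\vr|/\theta\big),\qquad f(t)=\big(1+e^{-2L(t-1)}\big)^{-1}.
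\]
On acceptance, record the unit vector $\vu_l$ in the direction of $\bP_\cV^\perp\va_l$ (zero if this vector vanishes), add $l$ to $\cT$, and update $\vr$. Repeat until a whole sweep accepts nothing.
\item[G2.] Let $\cV_*$ be the set $\cV$ at the end of G1, and let $U$ be the span of the vectors recorded in this stage. Add to $\cT$ every $l$ with $\|\bP_U\va_l\|_2^2>\eps^2$. Then add to $\cF$ every $l\notin\cV$ with $\|\bP_{\cV_*}\va_l\|_2^2\ge1/2$.
\end{itemize}
The recorded vectors are mutually orthogonal. They are also orthogonal to the atoms in $\cF$, so $\cT$ and $\cF$ stay disjoint.

\emph{Pruning phase with floor $\Theta$.}
\begin{itemize}
\item[P1.] Compute the balancing weights for $(\cT,\cF)$, the matrices in \eqref{eq:BK}, and the ridge estimate $\vpsi=\bK\bB^\He\vy$.
\item[P2.] For $\tau=Q^2\theta_I,\,Q^2\theta_I/2,\,\dots,\,\Theta$, perform a \emph{pruning stage}: accept each $l\in\cF$ independently with probability $1-\exp(-|\psi_l|^2/\tau^2)$. As soon as a stage accepts some indices, move them from $\cF$ to $\cT$ and return to P1.
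\item[P3.] If P2 ends without an acceptance, delete from $\cF$ every $l$ with $w_l=w_0$ and end the phase.
\end{itemize}

The algorithm runs through the epochs $i=I,I-1,\dots,0$. Epoch $i$ consists of growth stages with thresholds $Q^3\theta_i,\,Q^3\theta_i/2,\,\dots,\,\theta_i$. If $i\ge1$, these are followed by a pruning phase with floor $Q\theta_i$. The output is the final set $\cV$. The running time is polynomial in $M$, $N$, $\log(4R/\eta)$, and $\log(1/\nu)$.

\subsection{Recovery Guarantees}

The following theorem and its corollary are proved in Appendices~\ref{app:exposure} and~\ref{app:main}.

\begin{thm}[Recovery on Every Support]\label{thm:main}
Let $\bA$ be any dictionary with coherence $\mu$. Let $\vx$ be $b$-smooth on any set $\cX$ with $|\cX|\le s$, with any scales $m_j\le R$. Let $\vy=\bA\vx+\ve$, where $\ve$ is deterministic or independent of $\vx$, and $\|\ve\|_2\le\eta$. If
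\begin{equation}\label{eq:cond}
s\le\frac{c\,\nu}{b\,\mu^2\,\ell^{12}},
\end{equation}
then, with probability at least $1-\nu$ over $\vx$ and the coin tosses, the output $\cV$ satisfies
\begin{equation}\label{eq:concl}
|\cV|\le n\le\frac{C\,b\,s\,\ell^7}{\nu},\qquad \sum_{j\in\cX\setminus\cV}m_j\le\sqrt n\,\eta,\qquad \|\bP_\cV^\perp\vy\|_2\le2\eta .
\end{equation}
\end{thm}

\begin{cor}[Exact Recovery]\label{cor:exact}
Suppose in addition that $\ve=\mathbf0$ and $\eta<\min_jm_j/\sqrt N$. With probability at least $1-\nu$, we have $\cX\subseteq\cV$ and $|\cV|\le n$. The representations of $\vy$ supported on $\cV$ then form an affine space of dimension at most $\mu^2n^2$ that contains $\vx$. If every set of at most $n$ atoms is linearly independent, least squares on $\cV$ returns $\vx$ exactly.
\end{cor}

As an example, take the union of the identity and Fourier bases in prime dimension $M$. Here $\mu=M^{-1/2}$, and any $M$ atoms are independent \cite{tao}. For fixed $\nu$, Corollary~\ref{cor:exact} recovers a mixture of order $M/\ell^{12}$ spikes and sinusoids with random phases. Their locations, frequencies, and magnitudes may all be chosen by an adversary.

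\subsection{Discussion}

\subsubsection{Idea of the Proof}
A growth stage accepts about $\|\vx_{\cX\setminus\cV}\|_1/\theta$ atoms at most. If $\theta$ is comparable to the largest missing entry, this is the density of the missing part of the signal. The danger is that an entry much larger than $\theta$ stays missing because other entries cancel its correlation.

If $\cV$ were independent of $x_j$, such a cancellation would have probability of order $b\theta/m_j$, so each entry would contribute $O(b)$ to the expected cost. But $\cV$ depends on $x_j$, and an ill-conditioned dictionary could use this dependence to sustain the cancellation. The algorithm is built so that its decisions about other atoms carry little information on $x_j$ until $j$ is made permanent. Step G2 ensures this during growth, and Lemma~\ref{lem:weights} ensures it during pruning.

\subsubsection{Sharpness}
Some randomness is necessary. Let $\bA$ be an orthogonal direct sum of regular simplices with $s$ atoms each, so that $s=1+1/\mu$. The all-ones signal on any one simplex gives $\vy=\mathbf0$. No list with fewer than $N$ atoms contains all these supports.

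The order $1/\mu^2$ cannot be exceeded. For prime $M$, let $\bA$ consist of $M+1$ mutually unbiased bases \cite{mub}, so that $1/\mu^2=M$. Put independent standard complex Gaussian entries on one basis, chosen uniformly. Given the basis and the magnitudes, this signal is $1$-smooth, and its dynamic range is polynomial in $M$ with high probability. Since $\vy$ is independent of the basis, a list of $n$ atoms contains the support with probability at most $n/M^2$.

Finally, the theorem allows $\bA_\cX$ to have dependent columns. The entries of $\vx$ are then not identifiable in general, which is why its conclusion concerns a list of atoms.

\subsubsection{Failure of Basis Pursuit}
In this model, $\ell_1$-minimization fails already at $s\approx1/\mu$. Let $\vv_1,\dots,\vv_s$ be unit vectors forming a regular simplex, orthogonal to $s^2$ orthonormal atoms with sum $\mathbf g$. Adjoin the atoms $\sqrt{1-\zeta^2}\,\vv_j+\zeta\mathbf g/s$ for $j=1,\dots,s$. For small $\zeta>0$, we have $\mu\le1/(s-1)$. The kernel is spanned by the vector $\vz$ with entries $1$ on the adjoined atoms and $-\zeta$ on the others.

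Let $\vx$ have unit magnitudes and independent uniform phases on the adjoined atoms. The $\ell_1$-norm decreases along a complex multiple of $\vz$ whenever $|\sum_jx_j|>\zeta s^2$. This event has probability tending to one as $\zeta\to0$, and every $\ell_1$-minimizer then uses all $s^2$ incorrect atoms. For large $s$, Corollary~\ref{cor:exact} recovers $\vx$ exactly.

\subsection{Related Results}

Worst-case guarantees that exploit decay reach $s<1/\mu$ \cite{herzet,studer}, and this limit is tight for exact recovery by OMP \cite{herzet}. Abo Khamis \emph{et al.} \cite{list} studied lists of sparse representations combinatorially. Dragotti and Lu \cite{dragotti} gave a polynomial-time algorithm for spikes and sinusoids that covers all signals with $s<\sqrt2/\mu$. \c{C}ivril \cite{civril} showed that worst-case sparse approximation is Unique-Games-hard at coherence $s^{-1+a}$ for every fixed $a>0$.

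The closest earlier guarantee is due to Tropp \cite{cond}. With uniform phases, basis pursuit succeeds for $s$ of order $1/(\mu^2\log N)$, provided that the smallest singular value of $\bA_\cX$ is at least $1/\sqrt2$. In \cite{cond,qrup,where,pairs}, good conditioning is obtained by drawing all or part of the support at random. Schnass and Vandergheynst \cite{thresh} showed that thresholding works on every support with random signs. In terms of the coherence, their condition asks that $\|\vx\|_2^2/\min_{j\in\cX}|x_j|^2$ be at most of order $1/(\mu^2\log N)$, which restricts the dynamic range. These results have better logarithmic factors and failure probabilities than Theorem~\ref{thm:main}, which in turn needs neither good conditioning nor comparable magnitudes.

Tropp's sparsity gap \cite{gap} treats generic values on arbitrary independent supports. It bounds the size of competing representations but gives no algorithm. Chandrasekaran, Meka, and Stavropoulos \cite{cms} consider the complementary setting of arbitrary matrices and random supports.

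Several of our tools have earlier sources. The signal model follows smoothed analysis \cite{smoothed}. Randomized selection in OMP appears in \cite{randomp}, and the energy argument for greedy steps is classical \cite{dt}. Definition~\ref{def:weights} is a regularized variant of Forster's scaling \cite{forster}; related rescalings are used in \cite{hm,kkmr}. Limiting what an adaptive procedure reveals about its data is the principle of \cite{adaptive}, and the sum of suprema in Appendix~\ref{app:exposure} is the quantity underlying maximal leakage \cite{leakage}. To our knowledge, the algorithm, the exposure bound in Lemma~\ref{lem:exp}, and Theorem~\ref{thm:main} are new.

\section{Conclusions}\label{sec:concl}

Breaking the square-root bottleneck requires no assumption on the support. With coherence alone and a little randomness in the values, every support of size nearly $1/\mu^2$ can be enclosed in a short list in polynomial time.

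Our guarantee is asymptotic, and we have not optimized its constants or logarithmic exponents. Three questions remain open. Can the list be shortened to $O(s)$ atoms? Can the dependence on $1/\nu$ be made logarithmic? Do random signs $\pm1$ with fixed magnitudes suffice? Our proof uses a continuous distribution and does not cover this last case.

\appendices

\section{Proofs of the Deterministic Lemmas}\label{app:basic}

For every index set $\cJ$, the matrix $\bA_\cJ^\He\bA_\cJ-\bI$ has Frobenius norm at most $\mu|\cJ|$. The eigenvalues $\lambda_k$ of $\bA_\cJ^\He\bA_\cJ$ therefore satisfy
\begin{equation}\label{eq:frob}
\textstyle\sum_k(\lambda_k-1)^2\le\mu^2|\cJ|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sub}}
Let $\cJ$ index the atoms in question. The trace of $\bP_U\bA_\cJ\bA_\cJ^\He$ is at least $t|\cJ|$. It is at most the sum of the $\min\{\dim U,|\cJ|\}$ largest eigenvalues $\lambda_k$. By \eqref{eq:frob} and the Cauchy--Schwarz inequality,
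\[
t|\cJ|\le d+\sqrt d\,\mu|\cJ|\le d+t|\cJ|/2 .
\]

\subsection{Proof of Lemma~\ref{lem:span}}
The first claim follows from \eqref{eq:frob}. Let $U$ be spanned by the eigenvectors of $\bA_\cV\bA_\cV^\He$ with eigenvalues in $(0,1/2)$. Then $\dim U\le d=4\mu^2n^2$ and $\bP_\cV\preceq\bP_U+2\bA_\cV\bA_\cV^\He$. For $l\notin\cV$, we have $2\|\bA_\cV^\He\va_l\|_2^2\le2\mu^2n\le1/8$. Hence $\|\bP_\cV\va_l\|_2^2\ge1/2$ implies $\|\bP_U\va_l\|_2^2\ge1/4$. Since $\mu\sqrt d=2\mu^2n\le1/8$, Lemma~\ref{lem:sub} applies with $t=1/4$.

\subsection{Proof of Lemma~\ref{lem:weights}}
Since $\mathbf0\preceq\bK\preceq\bI$, the squared norm of the $l$th column is $(\bK^2)_{ll}\le K_{ll}$. Also, $\bB\vv=\mathbf0$ implies $\vv=\bK\vv$. This proves the first claim.

Let $\bG=\bA_\cF^\He\bP_\cT^\perp\bA_\cF$. The variational formula for a diagonal entry of an inverse gives
\[
K_{ll}=\frac1{1+w_l^2\kappa_l},\qquad \kappa_l=\min_{\vz:\,z_l=1}\Big\{\vz^\He\bG\vz+\sum_{k\ne l}\frac{|z_k|^2}{w_k^2}\Big\}.
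\]
Doubling $w_l$ divides $K_{ll}$ by at most $4$, and doubling another weight does not decrease $K_{ll}$. Every index with $w_l>w_0$ therefore ends with $K_{ll}>\eps^2/4$.

Let $d=4\mu^2|\cT\cup\cF|^2$. We claim that $\bG$ has at most $d$ eigenvalues below $1/2$. To see this, extend each $\vz\in\mathbb C^\cF$ linearly to a vector $\tilde\vz$ on $\cT\cup\cF$ with $\bA_{\cT\cup\cF}\tilde\vz=\bP_\cT^\perp\bA_\cF\vz$. If $\vz^\He\bG\vz<\|\vz\|_2^2/2$, then $\|\bA_{\cT\cup\cF}\tilde\vz\|_2^2<\|\tilde\vz\|_2^2/2$. The claim follows from Lemma~\ref{lem:span} and the min--max principle.

Consequently, all but at most $d$ eigenvalues of $\bB^\He\bB=\bW\bG\bW$ are at least $w_0^2/2$. This gives $\operatorname{tr}\bK\le d+2|\cF|/w_0^2$. Dividing by $\eps^2/4$ proves the second claim.

\section{The Exposure Bound}\label{app:exposure}

This appendix does not use the coherence.

\subsection{Preliminaries}

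We assume $n<N$, as the results are trivial otherwise, and we condition on $\ve$. Growth stages and pruning stages are numbered jointly by $t=1,2,\dots$. A \emph{history} is the list of all coin outcomes up to some stage. The vector $\vy$ enters the algorithm only through the coin probabilities. Hence the sets $\cT$ and $\cF$, the weights, and the type and threshold of the next stage are functions of the history alone.

A growth stage has at most $N+1$ sweeps, and a pruning phase has at most $N+1$ passes through P2. The numbers of stages and of coins, as well as $Y$, $1/\eps$, and $w_0$, are thus bounded by a fixed polynomial in $N$, $L$, and $\log_2(4R/\eta)$. We take $C_0$ so large that $L\ge100$ and that $Q=2^L$ exceeds each of the finitely many polynomials in these quantities and $1/\nu$ that occur below. We refer to this by saying that \emph{$Q$ is large}. Note also that every growth threshold has the form $2^k\theta_0$ with an integer $k\ge0$, and that each such value is used at most four times.

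For a pruning stage $t$ and $l\in\cF$, write $\alpha_{l,t}=|\psi_l|/\tau$. Let $\cG$ be the event that the following statements hold.
\begin{itemize}
\item[E1.] Every accepting coin in G1 has $|\va_l^\He\vr|>\theta/2$, and every rejecting coin in G1 has $|\va_l^\He\vr|\le2\theta$.
\item[E2.] For every $l$, the sum of $\alpha_{l,t}^2$ over the pruning stages that reject $l$ is at most $L$.
\item[E3.] The total number of acceptances in pruning stages is at most $L+2\sum_t\sum_l\alpha_{l,t}^2$.
\end{itemize}
Each coin violates E1 with probability at most $e^{-L}$. For E2, consider the product of $\exp(\alpha_{l,t}^2)$ over the pruning stages so far, set to zero once one of them accepts $l$. This is a non-negative martingale, so E2 fails with probability at most $Ne^{-L}$. For E3, the exponential of the number of acceptances minus $2\sum\alpha_{l,t}^2$ is a supermartingale, so E3 fails with probability at most $e^{-L}$. Since $Q$ is large,
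\begin{equation}\label{eq:good}
\Pr(\cG)\ge1-\nu/2 .
\end{equation}

For $j\in\cX$, we define a number $q_{j,t}$ from the state at the start of stage $t$:
\[
q_{j,t}=\begin{cases}
1/\theta&\text{in a growth stage with }j\notin\cV,\\
1/(w_j\tau)&\text{in a pruning stage with }j\in\cF\text{ balanced},\\
1/(\eps w_j\tau)&\text{in a pruning stage with }j\in\cF\text{ unbalanced},\\
1/(\eps\tau)&\text{in a pruning stage with }j\notin\cV,\\
0&\text{otherwise}.
\end{cases}
\]
The \emph{exposure} of $j$ is $E_{j,t}=\sum_{t'\le t}q_{j,t'}^2$, and $E_j$ denotes its final value. Note that $E_{j,t}$ is determined by the history before stage $t$.

\begin{lem}[Exposure Bound]\label{lem:exp}
For every $j\in\cX$ and $k=0,1,\dots,L$,
\[
\Pr\big(\cG\text{ and }m_j\sqrt{E_j}\ge2^k\big)\le100\,b\sqrt L\,2^{-k}.
\]
\end{lem}

The rest of this appendix proves the lemma. We fix $j$, condition on all other entries of $\vx$, and treat $\xi=x_j\in\cC_j$ as a parameter. We write $P_\xi$ for the law of the history and drop the index $j$ from $m_j$, $q_{j,t}$, and $E_{j,t}$. Derivatives are taken with respect to arc length on $\cC_j$. All probabilities are Lipschitz in $\xi$, so their derivatives exist almost everywhere.

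\subsection{Information Revealed by a Stage}

Call a coin \emph{decisive} if its acceptance would force $j$ into $\cT$ by the end of the stage. Specifically, the decisive coins are the coins of $j$ itself, and the coins in G1 whose acceptance would raise $\|\bP_U\va_j\|_2^2$ above $\eps^2$, where $U$ is spanned by the vectors recorded so far in the stage. Whether a coin is decisive depends only on the earlier outcomes.

Let $P^\circ_\xi$ be the law of the modified algorithm in which decisive coins always reject. If $j\notin\cT$ after a history $h$, then all decisive coins in $h$ have rejected. Therefore
\begin{equation}\label{eq:dom}
P_\xi(h)\le P^\circ_\xi(h).
\end{equation}

The Fisher information of a family $p_\xi$ of distributions on a finite set is $\sum_hp'_\xi(h)^2/p_\xi(h)$. Outcomes of probability zero have derivative zero and are omitted. For a sequence of coins, the scores are martingale differences. The information of the sequence is thus the expected sum of the conditional informations $p'^2/(p(1-p))$ of its coins. We claim that, for every history before stage $t$ and almost every $\xi$,
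\begin{equation}\label{eq:fisher}
\text{the outcome of stage $t$ under $P_\xi^\circ$ has Fisher information at most }(2L\eps q_t)^2 .
\end{equation}

Consider a growth stage. If $j\in\cV$, then no coin depends on $\xi$. Otherwise, the derivative of $\va_l^\He\vr$ has modulus $|\va_l^\He\bP_\cV^\perp\va_j|\le|\vu_l^\He\va_j|$. Since $f'=2Lf(1-f)$, a non-decisive coin with acceptance probability $p$ has information at most $(2L/\theta)^2\,p\,|\vu_l^\He\va_j|^2$. The expected sum of these terms is
\[
(2L/\theta)^2\;\mathbb E^\circ\!\!\sum_{l\text{ accepted}}\!\!|\vu_l^\He\va_j|^2=(2L/\theta)^2\;\mathbb E^\circ\|\bP_U\va_j\|_2^2\le(2L\eps/\theta)^2 ,
\]
because no decisive coin accepts.

Consider a pruning stage. A coin with $p=1-e^{-\alpha^2}$ has information $4\alpha'^2\alpha^2/(e^{\alpha^2}-1)\le4\alpha'^2$. The stage thus has information at most $4\tau^{-2}\sum_{l\ne j}|\psi_l'|^2$. If $j\in\cF$, then $\vpsi'$ is, up to a phase, the $j$th column of $(\bI-\bK)/w_j$. Its entries with $l\ne j$ have norm at most $1/w_j$ in general. By Lemma~\ref{lem:weights}, they have norm at most $\eps/w_j$ if $j$ is balanced. If $j\notin\cV$, then $\|\vpsi'\|_2\le\|\bK\bB^\He\|\le1/2$. In all three cases, the information is at most $4\eps^2q_t^2$. This proves \eqref{eq:fisher}.

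\subsection{Confinement of the Entry}

Let $h$ be a history that ends just before stage $t$. Call $\xi$ \emph{consistent} with $h$ if $j\notin\cT$ after $h$, and the coins in $h$ satisfy E1 and E2 when $x_j=\xi$. Such a value is also consistent with every prefix of $h$. We show that if two values $\xi,\tilde\xi$ are consistent with $h$, then their distance $\Delta=|\xi-\tilde\xi|\le2R$ satisfies
\begin{equation}\label{eq:conf}
\Delta^2E_t\le100L .
\end{equation}

We use two observations. First, suppose that $j\notin\cV$ at the end of a growth stage in $h$ with threshold $\theta$. The last sweep rejected $j$, and G2 did not add it. Hence $|\va_j^\He\bP_{\cV_*}^\perp\vy|\le2\theta$ for both values, and $\|\bP_{\cV_*}^\perp\va_j\|_2^2\ge1/2$. Subtracting the two correlations gives
\begin{equation}\label{eq:c1}
\Delta\le8\theta .
\end{equation}

Second, let $t'<t$ be a pruning stage in which $j\in\cF$ is balanced. The two values of $\psi_j$ are at distance $(1-K_{jj})\Delta/w_j\ge\Delta/(2w_j)$. Thus $\Delta^2q_{t'}^2\le8\big(\alpha_{j,t'}(\xi)^2+\alpha_{j,t'}(\tilde\xi)^2\big)$. Summing over all such stages and using E2 gives
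\begin{equation}\label{eq:c2}
\textstyle\Delta^2\sum_{t'}q_{t'}^2\le16L .
\end{equation}

We now bound the contribution of each type of stage to $\Delta^2E_t$, including stage $t$ itself.
\begin{enumerate}
\item \emph{Growth stages with $j\notin\cV$.} We claim that each has $\Delta\le16\theta$. Unless the stage opens an epoch, this is \eqref{eq:c1} for the preceding stage. For the very first stage, it follows from $\theta\ge R$. Suppose that the stage opens epoch $i-1$, so that $\theta=Q^2\theta_i$. If $j$ was outside $\cV$ after the last growth stage of epoch $i$, then $\Delta\le8\theta_i$. Otherwise, $j$ was deleted in P3. It was then balanced with weight $w_0$ in a stage with $\tau=Q\theta_i$, and \eqref{eq:c2} gives $\Delta\le4\sqrt L\,w_0Q\theta_i\le\theta$. This proves the claim. Summing over dyadic thresholds bounds the contribution by $4\cdot\frac43\cdot16^2<1400$.
\item \emph{Pruning stages with $j$ balanced.} Those before $t$ contribute at most $16L$. If stage $t$ is of this type and opens a pass through P2, then $\tau\ge Q^2R$, so it contributes at most $1$. If it does not open a pass, then $q_t=2q_{t-1}$, so it contributes at most $64L$.
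\item \emph{Pruning stages with $j$ unbalanced.} Here $w_j\tau\ge Q^I\cdot Q\theta_0\ge QR$, so each term is at most $4/(\eps Q)^2$. Since $Q$ is large, their sum is at most $1$.
\item \emph{Pruning stages with $j\notin\cV$.} In epoch $i$, we have $\tau\ge Q\theta_i$, and \eqref{eq:c1} gives $\Delta\le8\theta_i$. Each term is at most $64/(\eps Q)^2$, and their sum is at most $1$.
\end{enumerate}
The total is at most $80L+1403\le100L$, which proves \eqref{eq:conf}.

A subset of $\cC_j$ with diameter $\Delta$ lies in an arc or interval of length at most $\pi\Delta$. The values consistent with $h$ therefore lie in an arc or interval $\cC(h)$ of length
\begin{equation}\label{eq:arc}
|\cC(h)|\le10\pi\sqrt{L/E_t}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:exp}}

Suppose that a family $p_\xi$ has Fisher information at most $J$ on an arc or interval $\cC$. By the Cauchy--Schwarz inequality,
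\begin{equation}\label{eq:leak}
\sum_h\sup_{\xi\in\cC}p_\xi(h)\le1+\int_\cC\sum_h|p'_\xi(h)|\,|d\xi|\le1+|\cC|\sqrt J .
\end{equation}

Let $t_k$ be the first stage with $E_t\ge4^k/m^2$, if there is one. Let $\cH_k$ be the set of histories that end just before $t_k$, and define
\[
\Phi_k=\sum_{h\in\cH_k}\sup\{P^\circ_\xi(h):\ \xi\text{ is consistent with }h\},
\]
with $\sup\varnothing=0$. By \eqref{eq:fisher}, the stages before $t_0$ have total information at most $(2L\eps/m)^2$. Applying \eqref{eq:leak} on all of $\cC_j$ gives $\Phi_0\le1+4\pi L\eps\le1+1/L$.

Every history in $\cH_{k+1}$ has a unique prefix $h\in\cH_k$, possibly the history itself, and its consistent values lie in $\cC(h)$. Continue the modified algorithm from $h$ until just before $t_{k+1}$, or until it ends. By \eqref{eq:fisher}, this continuation has information at most $(2L\eps\,2^{k+1}/m)^2$. By \eqref{eq:arc}, we have $|\cC(h)|\le10\pi\sqrt L\,2^{-k}m$. Applying \eqref{eq:leak} to the continuation gives
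\[
\Phi_{k+1}\le(1+40\pi\eps L^{3/2})\,\Phi_k\le(1+1/L)\,\Phi_k .
\]
Hence $\Phi_k\le(1+1/L)^{L+1}\le3$ for all $k\le L$.

On the event in the lemma, stage $t_k$ exists. Since $q_{t_k}>0$, we have $j\notin\cT$ at its start, so $x_j$ is consistent with the history before it. By \eqref{eq:dom} and Definition~\ref{def:smooth}, this has conditional probability at most
\[
\sum_{h\in\cH_k}\ \int_{\xi\text{ consistent with }h}P_\xi^\circ(h)\,\frac bm\,|d\xi|\le\Phi_k\cdot10\pi\,b\sqrt L\,2^{-k}\le100\,b\sqrt L\,2^{-k}.
\]
Averaging over the other entries of $\vx$ completes the proof.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}}\label{app:main}

By \eqref{eq:par}, we have $n\le Cbs\ell^7/\nu$. We choose $c$ so small that \eqref{eq:cond} implies
\begin{equation}\label{eq:mun}
\mu^2n\le\eps^2/128 .
\end{equation}

\subsection{Total Exposure}

Lemma~\ref{lem:exp} gives
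\[
\mathbb E\Big[1_\cG\min\{m_j\sqrt{E_j},Q\}\Big]\le1+\sum_{k=0}^{L-1}2^k\cdot100\,b\sqrt L\,2^{-k}\le101\,bL^{3/2}.
\]
We sum over $j\in\cX$ and apply Markov's inequality and \eqref{eq:good}. With probability at least $1-\nu$, the event $\cG$ holds and the sum of these minima is at most $Y$. Since $Y<Q$, the truncation is then inactive, so that
\begin{equation}\label{eq:Y}
\sum_{j\in\cX}m_j\sqrt{E_j}\le Y .
\end{equation}
From now on, we assume $\cG$ and \eqref{eq:Y}. The remaining argument is deterministic.

\subsection{Acceptances in Growth Stages}

We first show that the opening stage of an epoch accepts nothing. We always have $\|\vr\|_2\le\eta+\sum_{j\in\cX\setminus\cV}m_j$. In the very first stage, this is at most $(N+1)R\le\theta/2$. At the start of epoch $i-1$, every $j\in\cX\setminus\cV$ was outside $\cV$ in the growth stage with threshold $\theta_i$ or was deleted in P3. In both cases $\sqrt{E_j}\ge1/(w_0Q\theta_i)$. By \eqref{eq:Y},
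\[
\|\vr\|_2\le\sqrt Y\theta_0+Yw_0Q\theta_i\le Q^2\theta_i/2=\theta/2 .
\]
Thus E1 excludes an acceptance.

Next, consider the end of G1 in a stage $t$ with threshold $\theta$. By E1, all correlations $|\va_l^\He\vr|$ are at most $2\theta$, and they vanish on $\cV$. Hence
\begin{equation}\label{eq:energy}
\|\vr\|_2^2=\vr^\He\vy\le2\theta\!\sum_{j\in\cX\setminus\cV}\!m_j+\eta\|\vr\|_2\le2\theta^2\sum_{j\in\cX}m_jq_{j,t}+\eta\|\vr\|_2 .
\end{equation}
It follows that $\|\vr\|_2^2\le4\theta^2\sum_jm_jq_{j,t}+\eta^2$. The next growth stage of the same epoch has threshold $\theta'=\theta/2$. By E1, each of its acceptances lowers $\|\vr\|_2^2$ by at least $\theta'^2/4$. It therefore accepts at most $64\sum_jm_jq_{j,t}+4\eta^2/\theta'^2$ indices.

The thresholds are dyadic, and each occurs at most four times. Summing over growth stages thus gives $\sum_tq_{j,t}\le8\sqrt{E_j}$ and $\sum\eta^2/\theta'^2\le\frac{16}3Y$. By \eqref{eq:Y}, all growth stages together accept at most $534Y$ indices.

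\subsection{Acceptances in Pruning Stages}

Consider a pruning stage $t$ in epoch $i$. Put $\vv=\bW^{-1}\vx_\cF$ and $\tilde\ve=\ve+\bA_{\cX\setminus\cV}\vx_{\cX\setminus\cV}$, so that $\bP_\cT^\perp\vy=\bB\vv+\bP_\cT^\perp\tilde\ve$. Every $j\in\cX\setminus\cV$ has $\sqrt{E_j}\ge1/\theta_i$. Hence $\|\tilde\ve\|_2\le\eta+Y\theta_i\le2Y\theta_i$.

The ridge residual $\vrho=\bP_\cT^\perp\vy-\bB\vpsi$ satisfies $\bB^\He\vrho=\vpsi$. Evaluating $\vrho^\He\bP_\cT^\perp\vy$ in two ways gives
\[
\|\vrho\|_2^2+\|\vpsi\|_2^2=\vpsi^\He\vv+\vrho^\He\bP_\cT^\perp\tilde\ve .
\]
Therefore $\|\vpsi\|_2^2\le\sum_j|v_j||\psi_j|+\|\tilde\ve\|_2^2/4$. We divide by $\tau^2\ge Q^2\theta_i^2$ and use $|v_j|/\tau\le m_jq_{j,t}$ to obtain
\begin{equation}\label{eq:prune}
\sum_{l\in\cF}\alpha_{l,t}^2\le\sum_{j\in\cX\cap\cF}m_jq_{j,t}\,\alpha_{j,t}+Y^2/Q^2 .
\end{equation}

For each $j$, we have $\sum_t\alpha_{j,t}^2\le5L$. Indeed, E2 covers all stages except the one that accepts $j$. If that stage opens a pass through P2, then $\alpha_{j,t}\le\|\vy\|_2/(2Q^2R)\le1$. Otherwise, $\alpha_{j,t}^2=4\alpha_{j,t-1}^2\le4L$.

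We sum \eqref{eq:prune} over all pruning stages and apply the Cauchy--Schwarz inequality for each $j$. With \eqref{eq:Y}, and since $Q$ is large, this gives
\[
\sum_t\sum_l\alpha_{l,t}^2\le\sqrt{5L}\sum_{j\in\cX}m_j\sqrt{E_j}+1\le\sqrt{5L}\,Y+1 .
\]
By E3, pruning accepts at most $L+2\sqrt{5L}\,Y+2\le Y/\eps^2$ indices.

\subsection{Size of the List}

Only this step uses the coherence. Suppose that a growth stage accepts $d$ indices. Then $d\le534Y\le\eps^2n/4$, and \eqref{eq:mun} gives $\mu\sqrt d\le\eps^2/2$. By Lemma~\ref{lem:sub}, step G2 adds at most $2d/\eps^2$ indices to $\cT$. At all times, therefore,
\[
|\cT|\le534Y(1+2/\eps^2)+Y/\eps^2\le1100Y/\eps^2=n/2 .
\]

We show by induction that $|\cF|\le n/4$ at the start of every epoch, and that $|\cF|\le n/2$ throughout. As long as $|\cV|\le n$, Lemma~\ref{lem:span} shows that a growth stage adds at most $32\mu^2n^2\le\eps^2n/4$ indices to $\cF$. The $3L+1$ growth stages of an epoch thus add at most $n/4$ indices. Pruning does not enlarge $\cF$. By Lemma~\ref{lem:weights} and \eqref{eq:mun}, it leaves at most
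\[
16\mu^2n^2/\eps^2+n/8\le n/4
\]
indices in $\cF$. This completes the induction and proves $|\cV|\le n$.

\subsection{Accuracy}

The last stage is a growth stage with threshold $\theta_0$. Every $j\in\cX$ that is missing from the output therefore has $\sqrt{E_j}\ge1/\theta_0$. By \eqref{eq:Y},
\[
\sum_{j\in\cX\setminus\cV}m_j\le Y\theta_0=\sqrt Y\eta\le\sqrt n\,\eta .
\]
In the same stage, \eqref{eq:energy} and \eqref{eq:Y} give $\|\vr\|_2^2\le2\eta^2+\eta\|\vr\|_2$, so that $\|\vr\|_2\le2\eta$. Step G2 does not increase the residual. This proves Theorem~\ref{thm:main}.

Under the assumptions of Corollary~\ref{cor:exact}, we have $\sqrt n\,\eta<\min_jm_j$. Hence \eqref{eq:concl} forces $\cX\subseteq\cV$. By \eqref{eq:frob}, the kernel of $\bA_\cV$ has dimension at most $\mu^2n^2$. It is trivial if every set of at most $n$ atoms is independent, and $\vx$ is then the only representation of $\vy$ supported on $\cV$.

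\begin{thebibliography}{99}
\bibitem{greed} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{studer} C. Studer, ``Recovery of signals with low density,'' technical report, arXiv:1507.02821.
\bibitem{where} P. Kuppinger, G. Durisi, and H. B\"olcskei, ``Where is randomness needed to break the square-root bottleneck?'' arXiv:1004.3878, 2010.
\bibitem{tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, 2005.
\bibitem{mub} W. K. Wootters and B. D. Fields, ``Optimal state-determination by mutually unbiased measurements,'' \emph{Ann. Physics}, vol.~191, 1989.
\bibitem{herzet} C. Herzet, A. Dr\'emeau, and C. Soussen, ``Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{list} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, ``Sparse approximation, list decoding, and uncertainty principles,'' arXiv:1404.5190, 2014.
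\bibitem{dragotti} P. L. Dragotti and Y. M. Lu, ``On sparse representation in Fourier and local bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{civril} A. \c{C}ivril, ``Sparse approximation is provably hard under coherent dictionaries,'' arXiv:1702.02885, 2017.
\bibitem{cond} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.
\bibitem{qrup} E. J. Cand\`es and J. Romberg, ``Quantitative robust uncertainty principles and optimally sparse decompositions,'' \emph{Found. Comput. Math.}, vol.~6, 2006.
\bibitem{pairs} P. Kuppinger, G. Durisi, and H. B\"olcskei, ``Uncertainty relations and sparse signal recovery for pairs of general signal sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{thresh} K. Schnass and P. Vandergheynst, ``Average performance analysis for thresholding,'' \emph{IEEE Signal Process. Lett.}, vol.~14, 2007.
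\bibitem{gap} J. A. Tropp, ``The sparsity gap: Uncertainty principles proportional to dimension,'' in \emph{Proc. CISS}, 2010.
\bibitem{cms} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' preprint, 2025.
\bibitem{smoothed} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{randomp} M. Elad and I. Yavneh, ``A plurality of sparse representations is better than the sparsest one alone,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{dt} R. A. DeVore and V. N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, 1996.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
\bibitem{hm} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.
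\bibitem{kkmr} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' in \emph{Proc. COLT}, 2024.
\bibitem{adaptive} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.
\bibitem{leakage} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\end{thebibliography}
\end{document}
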